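\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathrm{E}}
\allowdisplaybreaks

\begin{document}

\title{An Elementary Proof of the Distributed Information Bottleneck Region for Discrete and Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the information-rate region of the distributed information bottleneck, found by Estella Aguerri and Zaidi for i) discrete memoryless sources with conditionally independent observations and ii) memoryless vector Gaussian sources. The Gaussian converse is applied directly to the code, and its main step is one integration by parts on the real line. It needs no single-letter outer bound and no result on Fisher information. The direct part evaluates the joint entropy of random bin indices. This gives the inequalities of the region in their final form and for arbitrary alphabets, without the Berger--Tung bound, an analysis of extreme points, or discretization.
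\end{abstract}

\section{Introduction}

The information bottleneck (IB) problem of Tishby, Pereira and Bialek~\cite{TPB} asks how informative about a hidden signal $X$ a rate-limited description of an observation $Y$ can be. In its distributed version (D-IB) there are $K$ observations, independent given $X$, and each is described separately. Estella Aguerri and Zaidi~\cite{EZ} determined the optimal tradeoff between the $K$ rates and the retained information. For discrete sources they deduced it from the solution, by Courtade and Weissman~\cite{CW}, of the Chief Executive Officer (CEO) problem under logarithmic loss. Their main result, \cite[Theorem~2]{EZ}, is an explicit formula for vector Gaussian sources, which extends the single-encoder solution of~\cite{CGTW}.

The proofs of this formula that we know of, in \cite{EZ} and in the later treatments \cite{EZ2,UEZ,Z}, follow one route. First, the discrete region is obtained by matching a single-letter outer bound with the Berger--Tung inner bound. The two bounds have different forms, so the extreme points of the outer bound are found by submodularity and dominated one by one~\cite{CW}. Next, the result is carried over to continuous alphabets by discretization. Finally, the auxiliary variables are optimized by the method of Ekrem and Ulukus~\cite{EU}; see also~\cite{ZXYC}. This method combines a matrix inequality between entropy and Fisher information with a de Bruijn-type identity between Fisher information and minimum mean square error (MMSE) matrices.

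In this paper, we replace this route by two short arguments. For the converse, we map each real coordinate of the source, given the messages and the preceding coordinates, monotonically to a standard normal variable. We then integrate by parts along a Gaussian variable that the encoders do not see. For the direct part, we never recover the descriptions from their bins. We only count collisions, and each subset of encoders contributes exactly one inequality of the region. The discrete theorem is not needed for the Gaussian one, but it follows with a few more lines. Only textbook facts are used without proof. Remarks~\ref{rem:direct} and~\ref{rem:converse} identify the ingredients that come from earlier work.

\textit{Notation:} Logarithms are natural, alphabets are standard Borel spaces, and maps are measurable. We write $[1,n]:=\{1,\ldots,n\}$ and $\mc K:=[1,K]$. For $\mc S\subseteq\mc K$, we let $\mc S^c:=\mc K\setminus\mc S$ and $Y_{\mc S}:=(Y_k)_{k\in\mc S}$. The conjugate transpose and the determinant of a matrix are $\mb A^H$ and $|\mb A|$. Complex Gaussian vectors are circularly symmetric, and $\log 0=-\infty$.

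\section{System Model}

Let $Y_1,\ldots,Y_K$ be mutually independent given $X$, and let $(X^n,Y_1^n,\ldots,Y_K^n)$ consist of $n$ independent copies of $(X,Y_{\mc K})$. Encoder $k$ sends $J_k=\phi_k(Y_k^n)\in[1,L_k]$, and the decoder outputs $\hat X^n=g(J_{\mc K})$.

\begin{definition}
We call $(\Delta,R_1,\ldots,R_K)\in\mathbb R\times[0,\infty)^K$ achievable if some code, of some length $n$, has $\log L_k\le nR_k$ for all $k$ and $I(X^n;\hat X^n)\ge n\Delta$. The closure of the set of such tuples is denoted by $\mc R_{\mathrm{IB}}$.
\end{definition}

All tuples below lie in $\mathbb R\times[0,\infty)^K$. As in \cite{EZ}, no restriction is put on the reconstruction alphabet. A one-to-one decoder is therefore optimal, and we take $\hat X^n=J_{\mc K}$.

The messages are independent given $X^n$, so that
\[
I(X^n;J_{\mc A})=H(J_{\mc A})-\sum_{k\in\mc A}H(J_k|X^n),\qquad \mc A\subseteq\mc K .
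\]
Since $H(J_{\mc K})\le \sum_{k\in\mc S}nR_k+H(J_{\mc S^c})$, every code as in Definition~1 satisfies, for all $\mc S\subseteq\mc K$,
\begin{equation}\label{eq:cut}
n\Delta\le\sum_{k\in\mc S}[nR_k-H(J_k|X^n)]+I(X^n;J_{\mc S^c}).
\end{equation}
This inequality, also used in \cite{CW}, starts both converses.

\section{Information-Rate Region Characterization}

We begin with an inner bound that serves both source models. By a \emph{system of test channels} we mean a finite-valued $Q$ and variables $U_1,\ldots,U_K$ with $I(Y_k;U_k|Q)<\infty$ and joint law
\[
P_QP_X\prod_{k\in\mc K}P_{Y_k|X}P_{U_k|Y_k,Q}.
\]

\begin{proposition}\label{prop:inner}
Let the alphabets be arbitrary. If, for some system of test channels and all $\mc S\subseteq\mc K$,
\begin{equation}\label{eq:single}
\Delta\le\sum_{k\in\mc S}[R_k-I(Y_k;U_k|X,Q)]+I(X;U_{\mc S^c}|Q),
\end{equation}
then $(\Delta,R_1,\ldots,R_K)\in\mc R_{\mathrm{IB}}$.
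\end{proposition}
\begin{proof}
See Appendix~\ref{app:inner}.
\end{proof}

\begin{theorem}[{\cite{CW}, \cite[Theorem~1]{EZ}}]\label{th:DM}
For finite source alphabets, $\mc R_{\mathrm{IB}}$ consists exactly of the tuples in Proposition~\ref{prop:inner}, and the $U_k$ may be taken finite-valued.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:DM}.
\end{proof}

\begin{remark}\label{rem:direct}
The collision count behind Proposition~\ref{prop:inner} is a $K$-source form of the calculation used in privacy amplification~\cite{BBCM}; see \cite{YAG} for the statistics of distributed binning. For quantization we use the strong functional representation lemma of Li and El Gamal~\cite{LE}, which was applied to a single bottleneck in~\cite{LHL}. The idea that descriptions need not be decoded correctly is known from relaying~\cite{SSSK,LKEC}.
\end{remark}

\subsection{Memoryless Vector Gaussian D-IB}

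Let $\mb X\sim\mc{CN}(\mb 0,\mb\Sigma_{\mb x})$ take values in $\mathbb C^N$, and let
\begin{equation}\label{eq:model}
\mb Y_k=\mb H_k\mb X+\mb N_k\in\mathbb C^{M_k},\qquad k\in\mc K,
\end{equation}
where $\mb N_k\sim\mc{CN}(\mb 0,\mb\Sigma_{\mb n_k})$ with $\mb\Sigma_{\mb n_k}\succ\mb 0$, and $\mb X,\mb N_1,\ldots,\mb N_K$ are independent. Put $\bar{\mb H}_k:=\mb\Sigma_{\mb n_k}^{-1/2}\mb H_k\mb\Sigma_{\mb x}^{1/2}$.

\begin{theorem}[{\cite[Theorem~2]{EZ}}]\label{th:G}
For the model \eqref{eq:model}, a tuple belongs to $\mc R_{\mathrm{IB}}$ if and only if there are matrices $\mb 0\preceq\mb B_k\preceq\mb I$ such that, for all $\mc S\subseteq\mc K$,
\begin{align}
\Delta\le{}&\sum_{k\in\mc S}\big[R_k+\log|\mb I-\mb B_k|\big]\nonumber\\
&+\log\Big|\mb I+\sum_{k\in\mc S^c}\bar{\mb H}_k^H\mb B_k\bar{\mb H}_k\Big|.\label{eq:G}
\end{align}
Every such tuple satisfies \eqref{eq:single} with $Q=\emptyset$ and the Gaussian test channels
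\begin{equation}\label{eq:test}
\mb U_k=\mb B_k^{1/2}\mb\Sigma_{\mb n_k}^{-1/2}\mb Y_k+(\mb I-\mb B_k)^{1/2}\mb Z_k,
\end{equation}
where the $\mb Z_k\sim\mc{CN}(\mb 0,\mb I)$ are independent of each other and of the sources.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:G}.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:inner} and Theorem~\ref{th:G}, no other system of test channels, with or without time-sharing, enlarges the region given by \eqref{eq:test}. For invertible $\mb B_k$, the channel \eqref{eq:test} is equivalent to $\mc{CN}(\mb y_k,\mb\Sigma_{\mb n_k}^{1/2}(\mb B_k^{-1}-\mb I)\mb\Sigma_{\mb n_k}^{1/2})$. This is the channel of \cite{EZ}, where $\mb B_k^{-1}$ is misprinted as $\mb B_k$.
\end{remark}

\begin{remark}\label{rem:converse}
In the converse, the choice of $\mb B_k$ and the maximum-entropy bound \eqref{eq:rate} are block versions of those in \cite{EZ,EU,ZXYC}. The vector \eqref{eq:W} is a rescaled Gaussian estimation error, and this error also occurs in the earlier proofs. The simplification lies in Lemma~\ref{lem:key}, whose scalar proof does the work of both the entropy--Fisher inequality and the Fisher--MMSE identity. The lemma can be read as a form of Stam's inequality~\cite{Stam}, because $-\hat\omega$ is a conditional score, but we never need this fact. The monotone change of variables is borrowed from the transport proofs of the logarithmic Sobolev inequality~\cite{CE} and of the entropy power inequality~\cite{Rioul}.
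\end{remark}

\appendices

\section{Proof of Theorem~\ref{th:G}}\label{app:G}

In the following lemma, $\xi$ plays the role of the source and $\eta$ that of the observations.

\begin{lemma}\label{lem:key}
Let $\xi,\omega\in\mathbb R^d$ and $\eta$ be real, centered, jointly Gaussian vectors, where $\xi\sim\mc N(\mb 0,\mb I)$ and $(\xi,\eta)$ has nonsingular covariance. Suppose that $\omega$ is independent of $\eta$ and that $\E[\omega\xi^T]=\mb I$. If $J$ is a finite-valued function of $\eta$ and $\hat\omega:=\E[\omega|\xi,J]$, then
\[
I(\xi;J)\le\frac12\sum_{i=1}^d\log\E[\hat\omega_i^2].
\]
\end{lemma}

\begin{proof}
Fix $i$ and let $Z:=(\xi_1,\ldots,\xi_{i-1},J)$. By the chain rule, it suffices to bound $I(\xi_i;Z)$ by the $i$-th summand.

The density $p(x|z)$ of $\xi_i$ given $Z=z$ is positive and continuous in $x$. Indeed, it is a mixture of the laws of $\xi_i$ given $(\xi_1,\ldots,\xi_{i-1},\eta)$, which are Gaussian with a common positive variance. Let $F_z$ be its distribution function, and let $\Phi$ and $\gamma$ be the standard normal distribution function and density. Then $T_z:=\Phi^{-1}\circ F_z$ is increasing and $C^1$, and
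\[
p(x|z)=\gamma(T_z(x))\,T_z'(x),\qquad G:=T_Z(\xi_i)\sim\mc N(0,1).
\]
As $\E\log\gamma(G)=\E\log\gamma(\xi_i)$, Jensen's inequality gives
\begin{align}
I(\xi_i;Z)&=\E\log\frac{p(\xi_i|Z)}{\gamma(\xi_i)}\nonumber\\
&=\E\log T_Z'(\xi_i)\le\log\E[T_Z'(\xi_i)].\label{eq:jensen}
\end{align}

Let $\sigma^2:=\E[\omega_i^2]>0$ and $\rho:=\xi_i-\omega_i/\sigma^2$. The variable $\omega_i$ is uncorrelated with $(\rho,\xi_1,\ldots,\xi_{i-1},\eta)$, and hence is independent of $(\rho,Z)$. Gaussian integration by parts (Stein's identity) states that $\E[\omega_if(\omega_i)]=\sigma^2\E[f'(\omega_i)]$. For an increasing $C^1$ function $f$ it needs no growth condition, by Tonelli's theorem applied to $w(f(w)-f(0))=w\int_0^wf'$. We use it conditionally on $(\rho,Z)$, with $f(w)=T_Z(\rho+w/\sigma^2)$, and obtain
\begin{equation}\label{eq:stein}
\E[T_Z'(\xi_i)]=\E[\omega_iG]=\E[\hat\omega_iG]\le\E[\hat\omega_i^2]^{1/2}.
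\end{equation}
The second equality holds because $G$ is a function of $(\xi,J)$, and the last step is the Cauchy--Schwarz inequality. Combining \eqref{eq:jensen} and \eqref{eq:stein} proves the lemma.
\end{proof}

We now normalize the model. Write $\mb X=\mb\Sigma_{\mb x}^{1/2}\bar{\mb X}$ with $\bar{\mb X}\sim\mc{CN}(\mb 0,\mb I)$, and multiply $\mb Y_k$ by $\mb\Sigma_{\mb n_k}^{-1/2}$. The observations depend on $\bar{\mb X}$ only through $\mb X$, so replacing $\mb X$ by $\bar{\mb X}$ changes none of the information quantities involved. We may thus assume that $\mb\Sigma_{\mb x}=\mb I$, $\mb\Sigma_{\mb n_k}=\mb I$ and $\mb H_k=\bar{\mb H}_k$.

\subsection{Converse Part}

Given a code, define for $k\in\mc K$ and $t\in[1,n]$
\begin{gather*}
\hat{\mb N}_{k,t}:=\E[\mb N_{k,t}|\mb X^n,J_k],\\
\mb B_{k,t}:=\E[\hat{\mb N}_{k,t}\hat{\mb N}_{k,t}^H],\qquad
\mb B_k:=\frac1n\sum_{t=1}^n\mb B_{k,t}.
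\end{gather*}
The error $\mb N_{k,t}-\hat{\mb N}_{k,t}$ has covariance $\mb I-\mb B_{k,t}$, so $\mb 0\preceq\mb B_k\preceq\mb I$. We bound the two kinds of terms in \eqref{eq:cut} with these matrices.

First, by the maximum-entropy property of the Gaussian law and the concavity of $\log|\cdot|$,
\begin{align}
H(J_k|\mb X^n)&=h(\mb N_k^n)-h(\mb N_k^n|\mb X^n,J_k)\nonumber\\
&\ge\sum_t\big[h(\mb N_{k,t})-h(\mb N_{k,t}-\hat{\mb N}_{k,t})\big]\nonumber\\
&\ge-\sum_t\log|\mb I-\mb B_{k,t}|\ge-n\log|\mb I-\mb B_k|.\label{eq:rate}
\end{align}

Second, fix $\mc A\subseteq\mc K$ and let
\begin{equation}\label{eq:W}
\mb W_t:=\mb X_t-\sum_{k\in\mc A}\mb H_k^H\mb N_{k,t}.
\end{equation}
For $k\in\mc A$ we have $\E[\mb W_t\mb Y_{k,t}^H]=\mb H_k^H-\mb H_k^H=\mb 0$, so $\mb W^n$ is independent of $\mb Y_{\mc A}^n$. The pairs $(\mb N_k^n,J_k)$ are independent given $\mb X^n$, and therefore
\[
\hat{\mb W}_t:=\E[\mb W_t|\mb X^n,J_{\mc A}]=\mb X_t-\sum_{k\in\mc A}\mb H_k^H\hat{\mb N}_{k,t}.
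\]
Given $\mb X^n$, the vectors $\hat{\mb N}_{k,t}$, $k\in\mc A$, are independent and centered. All cross terms thus vanish, and
\begin{equation}\label{eq:Lambda}
\frac1n\sum_t\E[\hat{\mb W}_t\hat{\mb W}_t^H]=\mb I+\sum_{k\in\mc A}\mb H_k^H\mb B_k\mb H_k=:\mb\Lambda .
\end{equation}

Take coordinates in an orthonormal eigenbasis of $\mb\Lambda$, with eigenvalues $\lambda_1,\ldots,\lambda_N$. Let $\xi,\omega\in\mathbb R^{2nN}$ list the real and imaginary parts of the coordinates of $\sqrt2\,\mb X^n$ and $\sqrt2\,\mb W^n$, and let $\eta$ list those of $\mb Y_{\mc A}^n$. Lemma~\ref{lem:key} applies with $J=J_{\mc A}$. Indeed, $\omega-\xi$ is independent of $\xi$, which gives $\E[\omega\xi^T]=\mb I$, and $(\xi,\eta)$ is an invertible linear image of $(\mb X^n,\mb N_{\mc A}^n)$. By \eqref{eq:Lambda}, the $2n$ numbers $\E[\hat\omega_i^2]$ that belong to the $a$-th eigenvector have average $\lambda_a$. By the concavity of the logarithm,
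\begin{equation}\label{eq:rel}
I(\mb X^n;J_{\mc A})\le n\sum_{a=1}^N\log\lambda_a=n\log|\mb\Lambda|.
\end{equation}

Inserting \eqref{eq:rate}, and \eqref{eq:rel} with $\mc A=\mc S^c$, into \eqref{eq:cut} gives \eqref{eq:G}, with the same matrices $\mb B_k$ for all $\mc S$. The conclusion extends to limits of achievable tuples, since the $\mb B_k$ range over a compact set and the right side of \eqref{eq:G} is continuous with values in $[-\infty,\infty)$.

\subsection{Direct Part}

Suppose that \eqref{eq:G} holds. The case $\mc S=\mc K$ forces $\mb B_k\prec\mb I$, so the channels \eqref{eq:test} have $I(\mb Y_k;\mb U_k)<\infty$. The vectors $\mb U_k-\mb B_k^{1/2}\mb H_k\mb X$ have law $\mc{CN}(\mb 0,\mb I)$ and are independent of each other and of $\mb X$. Hence
\begin{align*}
I(\mb Y_k;\mb U_k|\mb X)&=-\log|\mb I-\mb B_k|,\\
I(\mb X;\mb U_{\mc S^c})&=\log\Big|\mb I+\sum_{k\in\mc S^c}\mb H_k^H\mb B_k\mb H_k\Big|.
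\end{align*}
So \eqref{eq:G} is \eqref{eq:single} with $Q=\emptyset$, and Proposition~\ref{prop:inner} applies.\qed

\section{Proof of Proposition~\ref{prop:inner}}\label{app:inner}

We first treat test channels that are deterministic given some shared randomness $C$.

\begin{lemma}\label{lem:bin}
Let $C$ be independent of $(X,Y_{\mc K})$, and let $V_k=f_k(Y_k,C)$ be integer-valued with finite entropy. A tuple lies in $\mc R_{\mathrm{IB}}$ if, for all $\mc S\subseteq\mc K$,
\[
\Delta\le\sum_{k\in\mc S}[R_k-H(V_k|X,C)]+I(X;V_{\mc S^c}|C).
\]
\end{lemma}

\begin{proof}
Take $n$ independent copies of all variables, and let $L_k:=\lfloor e^{nR_k}\rfloor\ge e^{nR_k}/2$. Let $b_k$ give every integer sequence of length $n$ a uniform label in $[1,L_k]$, all labels being independent of each other and of everything else. Put $J_k:=b_k(V_k^n)$ and $\Omega:=(C^n,b_{\mc K})$. Then $H(J_{\mc K}|\Omega)=-\E\log\pi$, where
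\[
\pi:=\sum_{v_{\mc K}^n}p(v_{\mc K}^n|C^n)\,\mb 1\{b_k(v_k^n)=b_k(V_k^n)\text{ for all }k\}.
\]
If $v_k^n\ne V_k^n$ exactly for $k\in\mc S$, the indicator has mean $\prod_{k\in\mc S}L_k^{-1}$ over the labels. Grouping the terms by $\mc S$,
\begin{align*}
\E[\pi|V_{\mc K}^n,C^n]&\le\sum_{\mc S}p(V_{\mc S^c}^n|C^n)\prod_{k\in\mc S}L_k^{-1}\\
&\le4^K\max_{\mc S}\,p(V_{\mc S^c}^n|C^n)\,e^{-n\sum_{k\in\mc S}R_k}.
\end{align*}
By Jensen's inequality, $H(J_{\mc K}|\Omega)$ is therefore at least
\[
\E\min_{\mc S}\Big[n\sum_{k\in\mc S}R_k-\log p(V_{\mc S^c}^n|C^n)\Big]-K\log4 .
\]
Each bracket is a sum of $n$ i.i.d. nonnegative terms. The strong law of large numbers and Fatou's lemma yield
\[
\liminf_{n\to\infty}\frac1nH(J_{\mc K}|\Omega)\ge\min_{\mc S}\Big[\sum_{k\in\mc S}R_k+H(V_{\mc S^c}|C)\Big].
\]
Moreover, since the $V_k$ are independent given $(X,C)$,
\begin{align*}
H(V_{\mc S^c}|C)&=I(X;V_{\mc S^c}|C)+\sum_{k\in\mc S^c}H(V_k|X,C),\\
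H(J_{\mc K}|X^n,\Omega)&\le H(V_{\mc K}^n|X^n,C^n)=n\sum_{k\in\mc K}H(V_k|X,C).
\end{align*}
Subtracting, we get $\liminf_n\frac1nI(X^n;J_{\mc K}|\Omega)\ge\Delta$. As $\Omega$ is independent of the sources, for each $n$ some value of $\Omega$ gives a deterministic code that does at least as well as the average.
\end{proof}

Any test channel can be put in this form at a logarithmic cost. The next lemma is that of \cite{LE}, up to constants. We include its proof, with the index bound of \cite{LA}.

\begin{lemma}\label{lem:sfrl}
Let $I_0:=I(Y;U)<\infty$. There are a variable $C$ independent of $Y$, a positive integer $V=f(Y,C)$ and a map $\psi$ such that $(Y,\psi(V,C))$ has the law of $(Y,U)$ and
\[
H(V)\le I_0+2+\log(I_0+2).
\]
\end{lemma}

\begin{proof}
Let $r_y:=dP_{U|Y=y}/dP_U$. Let $C=(\tilde U_j,\tau_j)_{j\ge1}$, with $\tau_1<\tau_2<\cdots$, be a Poisson process of intensity $P_U\otimes d\tau$ on $\mc U\times(0,\infty)$. Let $V$ minimize $\tau_j/r_Y(\tilde U_j)$, call the minimum $\theta$, and set $\psi(V,C):=\tilde U_V$.

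Given $Y=y$, the points $(\tilde U_j,\tau_j/r_y(\tilde U_j))$ with $r_y(\tilde U_j)>0$ form a Poisson process of intensity $P_{U|Y=y}\otimes d\tau$. Its first point $(\tilde U_V,\theta)$ thus has law $P_{U|Y=y}\otimes\mathrm{Exp}(1)$. Given also this point, the other points of $C$ are Poisson with the original intensity restricted to $\{\tau>\theta r_y(u)\}$. So the expected number of them that precede $\tau_V$ is at most $\tau_V=\theta r$, where $r:=r_Y(\tilde U_V)$. Hence $\E[V|Y,\tilde U_V]\le1+r$. Since $\E\log r=I_0$ and $\E[1/r]\le1$,
\[
\E\log V\le\E\log(1+r)\le\E[\log r+1/r]\le I_0+1.
\]
Finally, $H(V)\le s\,\E\log V+\log\sum_{j\ge1}j^{-s}$ for $s>1$, by the nonnegativity of relative entropy. Take $s=1+1/(I_0+1)$, for which the series is at most $I_0+2$.
\end{proof}

To prove the proposition, fix a sequence $q_1,q_2,\ldots$ in the support of $Q$ with limiting frequencies $P_Q$. Generate $U_{k,t}$ from $Y_{k,t}$ through $P_{U_k|Y_k,Q=q_t}$, independently over $k$ and $t$. Apply Lemma~\ref{lem:sfrl} to each pair $(Y_k^m,U_k^m)$, with $C_1,\ldots,C_K$ independent of each other and of the sources, and put $C:=C_{\mc K}$. By this independence, we may take $U_k^m=\psi_k(V_k,C_k)$ without changing the law of $(X^m,Y_{\mc K}^m,U_{\mc K}^m)$. For every $\mc A\subseteq\mc K$, as $m\to\infty$,
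\begin{align*}
I(X^m;V_{\mc A}|C)&=I(X^m;V_{\mc A},C)\ge I(X^m;U_{\mc A}^m)\\
&=mI(X;U_{\mc A}|Q)+o(m).
\end{align*}
The case $\mc A=\{k\}$ and the entropy bound of Lemma~\ref{lem:sfrl} give
\begin{align*}
H(V_k|X^m,C)&=H(V_k|C)-I(X^m;V_k|C)\\
&\le I(Y_k^m;U_k^m)-I(X^m;U_k^m)+O(\log m)\\
&=mI(Y_k;U_k|X,Q)+o(m).
\end{align*}
If \eqref{eq:single} holds, Lemma~\ref{lem:bin} therefore applies to the source $(X^m,Y_{\mc K}^m)$ with rates $mR_k$ and relevance $m\Delta-o(m)$. A code of length $n$ for this source is a code of length $mn$ for the original one. Letting $m\to\infty$ completes the proof.\qed

\section{Proof of Theorem~\ref{th:DM}}\label{app:DM}

Only the converse remains, and we follow \cite{CW}. Given a code, let $U_{k,t}:=(J_k,Y_k^{t-1})$ and $Q_t:=(X^{t-1},X_{t+1}^n)$. The source is memoryless, so the chain rule gives
\begin{align*}
H(J_k|X^n)&=\sum_tI(Y_{k,t};J_k|X^n,Y_k^{t-1})\\
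&=\sum_tI(Y_{k,t};U_{k,t}|X_t,Q_t),\\
I(X^n;J_{\mc A})&=\sum_tI(X_t;J_{\mc A},X^{t-1})\le\sum_tI(X_t;U_{\mc A,t}|Q_t).
\end{align*}
The variable $Q_t$ is independent of $(X_t,Y_{\mc K,t})$. Given $Q_t$, the $K$ strings $(Y_{k,j})_{j\ne t}$ are independent of each other and of $(X_t,Y_{\mc K,t})$, and $U_{k,t}$ is a function of $Y_{k,t}$ and the $k$-th string. Thus $(Q_t,U_{\mc K,t})$ is a system of test channels. Drawing $t$ uniformly and including it in $Q$ turns \eqref{eq:cut} into \eqref{eq:single}.

It remains to see that the tuples satisfying \eqref{eq:single} for some finite-valued system form a closed set. Fix $q$ and $k$. The law $P_{Y_k}$ and the numbers $H(Y_k|X,U_k,Q=q)$ and $H(X|U_{\mc A},Q=q)$, $\mc A\ni k$, are averages over $u$ of functions of $P_{Y_k|U_k=u,Q=q}$. By Carath\'eodory's theorem, at most $|\mc Y_k|+2^K$ values of $u$ suffice to preserve them. Do this for each $q$ and $k$ in turn. Likewise, $2^K+1$ values of $q$ suffice to preserve the $2^K$ right sides of \eqref{eq:single}. The systems with these alphabet sizes form a compact set on which the right sides are continuous, which proves closedness.\qed

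\begin{thebibliography}{99}

\bibitem{TPB} N. Tishby, F. C. Pereira, and W. Bialek, ``The information bottleneck method,'' in \emph{Proc. 37th Allerton Conf.}, 1999, pp. 368--377.

\bibitem{EZ} I. Estella Aguerri and A. Zaidi, ``Distributed information bottleneck method for discrete and Gaussian sources,'' in \emph{Proc. Int. Zurich Seminar}, 2018; arXiv:1709.09082.

\bibitem{CW} T. A. Courtade and T. Weissman, ``Multiterminal source coding under logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 1, 2014.

\bibitem{CGTW} G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, ``Information bottleneck for Gaussian variables,'' \emph{J. Mach. Learn. Res.}, vol. 6, 2005.

\bibitem{EZ2} I. Estella Aguerri and A. Zaidi, ``Distributed variational representation learning,'' arXiv:1807.04193.

\bibitem{UEZ} Y. U\u{g}ur, I. Estella Aguerri, and A. Zaidi, ``Vector Gaussian CEO problem under logarithmic loss and applications,'' arXiv:1811.03933.

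\bibitem{Z} A. Zaidi, ``Rate-exponent region for a class of distributed hypothesis testing against conditional independence problems,'' arXiv:2107.05538.

\bibitem{EU} E. Ekrem and S. Ulukus, ``An outer bound for the vector Gaussian CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 11, 2014.

\bibitem{ZXYC} Y. Zhou, Y. Xu, W. Yu, and J. Chen, ``On the optimal fronthaul compression and decoding strategies for uplink cloud radio access networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 12, 2016.

\bibitem{BBCM} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 6, 1995.

\bibitem{YAG} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 11, 2014.

\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, 2018.

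\bibitem{LHL} Y. Liu, S. Heidari Advary, and C. T. Li, ``Nonasymptotic oblivious relaying and variable-length noisy lossy source coding,'' arXiv:2501.13582.

\bibitem{SSSK} A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, ``Communication via decentralized processing,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 7, 2008.

\bibitem{LKEC} S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 5, 2011.

\bibitem{Stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inf. Control}, vol. 2, 1959.

\bibitem{CE} D. Cordero-Erausquin, ``Some applications of mass transport to Gaussian-type inequalities,'' \emph{Arch. Ration. Mech. Anal.}, vol. 161, 2002.

\bibitem{Rioul} O. Rioul, ``Yet another proof of the entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 6, 2017.

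\bibitem{LA} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' arXiv:1812.03616.

\end{thebibliography}

\end{document}
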